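\documentclass[a4paper, runningheads, 11pt]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Per}{\operatorname{Per}}

\begin{document}
\title{On the Conditions for Dimension-Free Testing of Classifiers: Stability, Surface Area and a General Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conditions for Dimension-Free Testing}
\institute{}
\maketitle

\begin{abstract}
This work determines which rotation-invariant properties of a classifier with Gaussian inputs can be tested with a number of finite-precision queries that does not depend on the dimension. It also proves that whenever such a property can be tested, the distance to it can be estimated. For properties of noise-stable classifiers, the same criterion characterizes distance estimation with unrestricted exact queries. It follows that a dimension-free number of queries estimates, to any fixed accuracy, the measure of the largest domain on which a multiclass classifier can be made stable, the distance to the sets of surface area at most $S$, and the distance to the polynomial threshold functions of any fixed degree. The proofs rest on a limit theory for functions of many Gaussian variables, and give no explicit bound on the number of queries.
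\end{abstract}

\section{Introduction}

Certifying a system with a Machine Learning component requires evidence about that component. The evidence usually comes from finitely many evaluations on a domain of very high dimension. Pedroza \cite{Pedroza} studies stability, the constancy of a classifier around a point, and relates it to the topology of the classes. That paper leaves open the design of finite algorithms that test stability, and points to high-dimensional domains as the difficulty. The underlying question is broader: which facts about a classifier can be established by a number of evaluations that does not grow with the dimension?

For Gaussian inputs, answers are known for particular properties. They include halfspaces \cite{MORS} and classes of smooth functions of a bounded number of linear forms \cite{DMNtest}. Surface area, the infinitesimal form of stability, can be tested up to a factor arbitrarily close to one \cite{KNOW,Neeman}, but these tests do not estimate the distance to a prescribed area. The best accuracy under bounded perturbations is an optimal transport cost when there are two classes \cite{BCM,PJ}, and the bounds of \cite{Jog} for estimating it grow with the dimension. For dense graphs, in contrast, there is a complete theory. The testable properties are characterized \cite{AFNS,BCLSV}, testability implies distance estimation \cite{FN}, and auxiliary witnesses add no power \cite{LV}. The second statement fails for general properties of strings \cite{FF}.

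This work proves the three corresponding statements for classifiers with Gaussian inputs (Theorems \ref{thm:parameter} and \ref{thm:property}, Corollary \ref{cor:witness}). It shows that boundedly many queries see a classifier as a function of a few nearly independent Gaussian polynomials. They reveal that function and the degrees of the polynomials, but not the polynomials themselves. Dimension-free estimators follow for stability with any number of classes, for surface area with no approximation factor, and for polynomial classifiers (Theorems \ref{thm:stability}--\ref{thm:polynomial}).

Several ideas come from earlier work. The plan follows the theory of graph limits \cite{BCLSV,LV}. The decomposition into nearly Gaussian polynomials is due to De and Servedio \cite{DS}; see also \cite{HMP}. Lemma \ref{lem:exist} is a limit form of it, proved with ultraproducts in the manner of \cite{ESS}. Such polynomials were exchanged for one another in \cite{DMNnoise} to reduce the dimension of noise stability problems. The random fields in Lemma \ref{lem:inverse} are related to the restrictions of \cite{GKR} and to the rotatable arrays of \cite{Kallenberg}. The new steps identify this structure with what queries can observe, and transfer witnesses between classifiers that queries cannot tell apart.

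\section{Defining Stability and Finite Tests}

\begin{definition}\label{def:classifier}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. A classifier is a Borel map $f:\R^d\to[m]=\{1,\dots,m\}$. It is identified with the vector of indicators $f_y=1_{\{f=y\}}$, and $\dist(f,g)=\gamma\{f\ne g\}$. For $r>0$, let $A_r(f)$ be the supremum of $\gamma(D_1\cup\dots\cup D_m)$ over Borel sets such that:
\begin{itemize}
\item[i)] $f=y$ on $D_y$;
\item[ii)] $|x-x'|\ge 2r$ whenever $x\in D_y$, $x'\in D_l$ and $y\ne l$.
\end{itemize}
\end{definition}

Condition ii) holds exactly when some classifier equals $y$ on the open ball $B(x,r)$ for all $y$ and $x\in D_y$. Thus $A_r(f)$ measures the largest domain on which $f$ can be made stable with radius $r$. Equivalently, $1-A_r(f)$ is the optimal adversarial risk for the labels $f$.

\begin{example}
Give the label $1$ to a countable dense set and the label $2$ to a disjoint one. By \cite{Pedroza}, this destroys every stable point of a classifier, although only a null set has changed. Queries with continuous noise therefore cannot test pointwise stability. The quantity $A_r$ is unaffected by the change.
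\end{example}

\begin{note}
The norm and inner product of $L^2(\gamma)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. With $N$ standard Gaussian, put
\[
P_tf(x)=\E f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,N\big),\qquad \rho(x)=\frac{|x|^2-d}{\sqrt{2d}}.
\]
The generator of $P_t$ is $L=\Delta-x\cdot\nabla$. It equals $-j$ on the span $H_j$ of the Hermite polynomials of degree $j$. The projection onto $H_j$ is $\pi_j$, and $\pi_{\le k}=\sum_{j\le k}\pi_j$. If $|f|\le1$, then $P_tf$ has a Lipschitz bound depending only on $t$. On polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are equivalent uniformly in $d$, and in degree two the tails are uniformly exponential \cite{NP}. Given a correlation matrix $R$, points $X_1,\dots,X_q$ are \emph{$R$-correlated} if they are jointly Gaussian and centered with $\E X_aX_b^T=R_{ab}\,\mathrm{Id}$.
\end{note}

\begin{definition}
An exact query returns $f(x)$ for a chosen $x\in\R^d$. A query of precision $\delta\in(0,1)$ chooses $x$ in the shell $\big||x|-\sqrt d\big|\le1/\delta$ and returns $f(e^{-\delta}x+\sqrt{1-e^{-2\delta}}N)$, with fresh unobserved noise $N$.
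\end{definition}

The shell misses a mass of at most $2\delta^2$, by Chebyshev's inequality for $\rho$. Exact queries can simulate queries of any precision, so all algorithms below also work with exact queries.

\begin{definition}
Fix $m$. A parameter $p$ assigns a number in $[0,1]$ to every classifier in every dimension. A property $\cP$ is a family of classifiers, nonempty in every dimension. Both are required to be invariant under orthogonal maps of the domain.
\begin{itemize}
\item[i)] $p$ is estimable if for every $\varepsilon>0$ there are $q$ and $\delta$ such that, in every dimension, some randomized adaptive algorithm with $q$ queries of precision $\delta$ finds $p(f)$ within $\varepsilon$ with probability at least $2/3$, for every $f$.
\item[ii)] $\cP$ is testable if, with the same quantifiers, some algorithm accepts every $f\in\cP$ and rejects every $f$ with $\dist(f,\cP)\ge\varepsilon$, each with probability at least $2/3$.
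\end{itemize}
\end{definition}

\section{Profiles and Implications for Finite Tests}

\subsection{Charts and Profiles}

From now on the dimension $d_n$ may vary with $n$. A \emph{sequence} $f=(f_n)$ consists of functions on $\R^{d_n}$ with $\sup_n\|f_n\|<\infty$. Vector-valued sequences are treated coordinate by coordinate. Put
\[
\|f\|_*=\sup_k\limsup_n\|\pi_{\le k}f_n\|.
\]
A sequence $u$ is \emph{noise-stable} if $\limsup_n\|u_n-\pi_{\le k}u_n\|\to0$ as $k\to\infty$. Examples are $P_tf$ and the sequences with $\|\nabla u_n\|$ bounded. For noise-stable $u$,
\begin{equation}\label{eq:pair}
\|u\|_*=\limsup_n\|u_n\|,\qquad \limsup_n|\langle f_n,u_n\rangle|\le\|f\|_*\|u\|_*.
\end{equation}

\begin{note}
Every $u\in H_j$ is a multiple Wiener integral $I_j(U)$ of a symmetric tensor $U$, with $\|u\|^2=j!\,|U|^2$. Let $\kappa(u)$ be the largest operator norm of $U$ viewed as a $d^a\times d^{j-a}$ matrix, $1\le a<j$, and let $\kappa(u)=0$ if $j=1$. The following facts are used \cite{NP}.
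\begin{itemize}
\item[i)] $I_j(U)I_k(V)=\sum_{a=0}^{\min(j,k)}a!\binom ja\binom ka I_{j+k-2a}(U\otimes_aV)$, where $\otimes_a$ contracts $a$ indices and the argument of each integral is symmetrized.
\item[ii)] If $u_n\in H_j$ and $\|u_n\|\to1$, then $u_n$ converges in law to a standard normal variable if and only if $\kappa(u_n)\to0$ \cite{NualartPeccati}. The usual condition $|U_n\otimes_aU_n|\to0$ is equivalent, since $\|M\|_{op}^2\le|MM^T|\le\|M\|_{op}|M|$.
\item[iii)] Finitely many such asymptotically normal sequences, with convergent covariances, converge jointly to a Gaussian vector \cite{PT}.
\end{itemize}
\end{note}

\begin{note}
The word \emph{slowly} refers to the diagonal argument. If countably many limit conditions hold for each fixed $s$, with errors tending to zero as $s\to\infty$, then all hold without error for some choice $s=s_n\to\infty$.
\end{note}

\begin{definition}
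A type is a finite or countable set $J$ with degrees $j_i\ge1$, $i\in J$. A chart $\xi$ of this type consists of polynomials $\xi_{i,n}\in H_{j_i}$ on $\R^{d_n}$ such that $\|\xi_{i,n}\|\to1$ and every finite subfamily converges in law to independent standard normal variables.
\end{definition}

The space $\R^J$ carries the product Gaussian measure. Its orthonormal Hermite products $h_\alpha$ have weight $|\alpha|=\sum_ij_i\alpha_i$, and $P_t$ is defined on it by $P_th_\alpha=e^{-t|\alpha|}h_\alpha$. Thus the noise runs at speed $j_i$ in coordinate $i$. A \emph{cylinder function} $\Phi$ depends on finitely many coordinates, is continuous almost everywhere and has polynomial growth. Uniform integrability gives $\|\Phi(\xi_n)\|_p\to\|\Phi\|_p$ for $p<\infty$. Polynomials are dense in these spaces, so $\Phi(\xi)$ is noise-stable.

\begin{definition}\label{def:profile}
A sequence $f$ has profile $F\in L^2(\R^J)$ in the chart $\xi$ if
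\[
\|f-\Phi(\xi)\|_*\le\|F-\Phi\|\quad\text{for all cylinder functions }\Phi.
\]
Two sequences of classifiers on the same spaces $\R^{d_n}$ are similar, written $f\sim f'$, if $(f,\rho)$ and $(f',\rho)$ have the same profile in two charts of the same type.
\end{definition}

By the triangle inequality, it suffices that $\|f-\Phi_s(\xi)\|_*\to0$ along one sequence $\Phi_s\to F$. Having a given profile is therefore a countable set of limit conditions, and it survives enlarging the chart. The function $\rho$ is included because an algorithm knows the norms of its queries.

A matrix $c$ with columns indexed by $J$ is \emph{graded} if its rows are orthonormal and each row is supported on indices of a single degree, called the degree of the row.

\begin{lemma}\label{lem:calculus}
Let $\xi$ be a chart.
\begin{itemize}
\item[i)] In $L^2$, $\nabla\xi_{i,n}\cdot\nabla\xi_{k,n}\to j_i1_{\{i=k\}}$ and $h_\alpha(\xi_n)-\pi_{|\alpha|}h_\alpha(\xi_n)\to0$.
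\item[ii)] Let $f$ have profile $F$ and let $\Psi$ be a cylinder function. Then $\langle f_n,\Psi(\xi_n)\rangle\to\langle F,\Psi\rangle$, and $P_tf$ has profile $P_tF$. If $\Psi$ is bounded, $f\Psi(\xi)$ has profile $F\Psi$.
\item[iii)] For graded $c$ there is a chart $\zeta$, with the degrees of the rows of $c$, whose coordinates have the profiles $z\mapsto(cz)_k$ in $\xi$. For any such chart, $f$ has profile $G$ in $\zeta$ if and only if it has profile $G\circ c$ in $\xi$.
\end{itemize}
\end{lemma}

i) Let $u=I_j(U)$ and $v=I_k(V)$ be two coordinates. By the product formula, $\nabla u\cdot\nabla v$ is a fixed linear combination of the $I_{j+k-2a}(U\otimes_aV)$ with $a\ge1$. If $a<j$, then $|U\otimes_aV|\le\kappa(u)|V|\to0$, and likewise if $a<k$. Only the constant term $\E\nabla u\cdot\nabla v=j\langle u,v\rangle$ remains. For a polynomial $\Phi$, the chain rule now gives
\[
L(\Phi(\xi_n))=\sum_ij_i(\partial_i^2\Phi-z_i\partial_i\Phi)(\xi_n)+o(1)
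\]
in $L^2$. Hence $(L+|\alpha|)h_\alpha(\xi_n)\to0$. The second claim follows because $L$ has integer eigenvalues.

ii) The first claim follows from \eqref{eq:pair} by approximating $F$. The second follows from i) and $\|P_th\|_*\le\|h\|_*$. For the third, let $u$ be a sequence of polynomials of bounded degree. Approximating $\Psi$ by polynomials in $L^4$ shows that $\Psi(\xi)u$ is noise-stable. So \eqref{eq:pair} gives $\|h\Psi(\xi)\|_*\le\sup|\Psi|\,\|h\|_*$ for every sequence $h$. Apply this to $h=f-\Phi_s(\xi)$.

iii) Take for $\zeta_k$ slowly growing partial sums of $\sum_ic_{ki}\xi_i$. For any chart as in the statement, fixed partial sums approximate $\zeta_k$ in $L^2$, hence in every $L^p$. Thus $\Phi(\zeta)$ has profile $\Phi\circ c$ in $\xi$ for every polynomial $\Phi$. Letting $\Phi\to G$ proves both implications. QED.\\

By ii), the profile in a given chart is unique, is linear in $f$, and inherits constant upper and lower bounds from $f$.

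\begin{lemma}\label{lem:exist}
Let $\xi$ be a chart, possibly empty, and let countably many sequences be given. Along a subsequence, $\xi$ can be enlarged to a chart in which all of them have profiles. If one of them is a coordinate of degree $j$ of another chart, its profile is a linear form in the variables of degree $j$.
\end{lemma}

Fix a nonprincipal ultrafilter $\omega$. Let $\mathcal H_j$ be the Hilbert space ultraproduct of the spaces $H_j$ on $\R^{d_n}$. It consists of the bounded sequences modulo null ones, with inner product $\lim_\omega\langle u_n,v_n\rangle$. The formula $u\diamond v=(\pi_{a+b}(u_nv_n))_n$ defines a bounded bilinear map $\mathcal H_a\times\mathcal H_b\to\mathcal H_{a+b}$. For $j\ge1$, let $\mathcal E_j\subset\mathcal H_j$ be the orthogonal complement of all these products with $a+b=j$ and $a,b\ge1$.

In terms of tensors, $\langle w_n,\pi_j(u_nv_n)\rangle=j!\langle W_n,U_n\otimes V_n\rangle$. The top singular vectors of the matrices associated with a nonzero symmetric tensor are symmetric tensors. Taking them for $U_n,V_n$ shows that $w\in\mathcal E_j$ exactly when $\lim_\omega\kappa(w_n)=0$. In particular, coordinates of charts lie in the spaces $\mathcal E_j$.

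Extend $\xi$ to orthonormal bases of all the $\mathcal E_j$, and keep the name $\xi$. Along $\omega$, every finite subfamily has Gaussian limiting moments and satisfies Lemma \ref{lem:calculus} i). Indeed, a failure would persist on an ordinary subsequence on which that subfamily is a chart. So the $h_\alpha(\xi)$ with $|\alpha|=j$ are orthonormal elements of $\mathcal H_j$.

They span a dense subspace, by induction on $j$. Their closed span contains $\mathcal E_j$. It contains $h_\alpha(\xi)\diamond h_\beta(\xi)$ for $|\alpha|+|\beta|=j$, as one sees by expanding $h_\alpha h_\beta$ in Hermite products. By the induction hypothesis it then contains every product $u\diamond v$, and so it is all of $\mathcal H_j$.

For a given sequence $f$, write $\pi_jf=\sum_{|\alpha|=j}c_\alpha h_\alpha(\xi)$ and put $F=\sum_\alpha c_\alpha h_\alpha$. Then $\sum c_\alpha^2\le\lim_\omega\|f_n\|^2$, so only countably many coordinates occur. For every polynomial $\Phi$ and every $k$,
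\[
\lim_\omega\|\pi_{\le k}(f_n-\Phi(\xi_n))\|\le\|F-\Phi\|.
\]
Keep the original coordinates and those that occur in the profiles, and restrict $\Phi$ to rational coefficients. Countably many limit conditions remain, and they hold on an ordinary subsequence. The last claim holds because such a sequence lies in $\mathcal E_j$. QED.

\begin{lemma}\label{lem:extend}
Let $\xi,\xi'$ be charts of the same type on the same spaces $\R^{d_n}$. If a chart $\zeta$ enlarges $\xi$, then $\xi'$ can be enlarged to a chart of the same type as $\zeta$.
\end{lemma}

Consider a finite set of indices of degree $j$, of which $a$ are old and $b$ are new. For large $n$ the corresponding $\zeta_{i,n}$ span a space of dimension $a+b$, on whose unit sphere $\kappa$ tends uniformly to zero. This space contains $b$ orthonormal vectors orthogonal to the $a$ corresponding coordinates of $\xi'_n$. Use them as the new coordinates of $\xi'$. Do this in each degree, and let the finite sets grow slowly. QED.

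\subsection{What Queries Reveal}

\begin{lemma}\label{lem:sample}
Let $u$ be noise-stable with profile $G$. Let $X_1,\dots,X_q\in\R^{d_n}$ be $R_n$-correlated, where $R_n\to R$. Then $(u_n(X_a))_a$ converges in law to $(G(Z_a))_a$, where the $Z_a\in\R^J$ are centered and jointly Gaussian with
\[
\E Z_{a,i}Z_{b,k}=1_{\{i=k\}}R_{ab}^{\,j_i}.
\]
\end{lemma}

Write the $X_a$ as linear combinations of $q$ independent Gaussian points. Each $\xi_{i,n}(X_a)$ then belongs to $H_{j_i}$ on $\R^{qd_n}$ and is asymptotically normal. The covariances converge to those displayed, so the convergence is joint. This proves the claim for $u=\Phi(\xi)$. The general case follows by $L^2$ approximation, using \eqref{eq:pair}. QED.

\begin{lemma}\label{lem:blind}
Let $f\sim f'$, fix $q$ and $\delta$, and let $O$ be a uniformly random orthogonal map of $\R^{d_n}$. Uniformly over algorithms with $q$ queries of precision $\delta$, the total variation distance between the outputs on $f_n\circ O$ and on $f'_n\circ O$ tends to zero.
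\end{lemma}

Fix the random choices of the algorithm. Each of the $m^q$ answer strings $y$ determines query points $x_1,\dots,x_q$ and has probability
\begin{equation}\label{eq:transcript}
\E_O\prod_aP_\delta f_{n,y_a}(Ox_a).
\end{equation}
It suffices to show that replacing $f$ by $f'$ changes this by $o(1)$, for arbitrary points of the shell depending on $n$. After passing to subsequences, there are two cases.\\

If $d_n$ is constant: $\kappa$ is equivalent to the $L^2$ norm on $H_j$ for $j\ge2$, so both charts consist of asymptotically orthonormal linear forms. Hence $\|f-f'\circ O'\|_*=0$ for some orthogonal maps $O'_n$. The functions $P_\delta(f_n-f'_n\circ O'_n)$ are uniformly Lipschitz and tend to zero in $L^2$. They therefore tend to zero uniformly on the shell.\\

If $d=d_n\to\infty$: put $u=P_{\delta/2}f$ and $u'=P_{\delta/2}f'$. For points $x'_a$ with Gram matrix $\Gamma$, let $\psi_n(\Gamma)=\E_O\prod_au_{n,y_a}(Ox'_a)$, and define $\psi'_n$ from $u'$. Then \eqref{eq:transcript} is the mean of $\psi_n(\Gamma)$ for the points $x'_a=e^{-\delta/2}x_a+\sqrt{1-e^{-\delta}}N_a$, with independent $N_a$. Their Gram matrix is $e^{-\delta}(x_a\cdot x_b)+(1-e^{-\delta})d\,\mathrm{Id}$, up to an error of order $\sqrt d$ in probability. So for suitable constants $c,C>0$, with probability arbitrarily close to one,
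\[
\Gamma\succeq cd\,\mathrm{Id},\qquad|\Gamma_{aa}-d|\le C\sqrt d.
\]
It remains to prove $\psi_n(\Gamma_n)-\psi'_n(\Gamma_n)\to0$ for deterministic $\Gamma_n$ with these bounds.

Let $R_n$ be $\Gamma_n/d$ with its diagonal replaced by ones. One may assume that $R_n$ has a positive definite limit and that $(\Gamma_n-dR_n)/\sqrt d$ has a limit $B_0$. Let $X$ be a matrix with $R_n$-correlated columns, and put $B_n=(X^TX-dR_n)/\sqrt d$. By the central limit theorem, $B_n$ has a Gaussian limit with full support on the symmetric matrices.

By polarization, the entries of $B_n$ are linear combinations, with convergent coefficients, of the values of $\rho$ at the points $X_a$ and $(X_a+X_b)/\sqrt{2+2R_{n,ab}}$. By Lemma \ref{lem:sample}, $(B_n,(u_n(X_a))_a)$ and $(B_n,(u'_n(X_a))_a)$ thus have the same limit law. Let $\chi\ge0$ be continuous, nonzero and supported within $\theta$ of $B_0$. The law of $X$ is rotation invariant, so
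\[
\E\big[\chi(B_n)(\psi_n-\psi'_n)(X^TX)\big]\to0,\qquad\lim_n\E\chi(B_n)>0.
\]
A randomly rotated tuple with Gram matrix $\Gamma$ can be written $T\Gamma^{1/2}$, where $T$ is a uniform orthonormal $q$-frame. Hence $\psi_n$ and $\psi'_n$ are uniformly Lipschitz in $\Gamma^{1/2}$. When $\chi(B_n)>0$,
\[
\|(X^TX)^{1/2}-\Gamma_n^{1/2}\|_{op}\le\frac{\|X^TX-\Gamma_n\|_{op}}{\sqrt{cd}}\le\frac{\theta+o(1)}{\sqrt c}.
\]
So $\limsup|\psi_n(\Gamma_n)-\psi'_n(\Gamma_n)|=O(\theta)$, and $\theta$ is arbitrary. QED.\\

The converse needs only countably many nonadaptive experiments.

\begin{definition}
Let $s=(P_1f,\rho)$, a function with $m+1$ components. A statistic of the classifier $f$ is a number $\tau(f)=\E\prod_{a=1}^qs_{k_a}(X_a)$, where $q$ and the indices $k_a$ are fixed and the $X_a$ are $R$-correlated for a fixed rational correlation matrix $R$.
\end{definition}

\begin{lemma}\label{lem:inverse}
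Let $f_n,f'_n$ be classifiers on $\R^{d_n}$ with $\tau(f_n)-\tau(f'_n)\to0$ for every statistic $\tau$. Then $f\sim f'$ along a subsequence.
\end{lemma}

By Lemma \ref{lem:exist}, assume that $(f,\rho)$ and $(f',\rho)$ have profiles $F$ and $F'$, in charts of types $J$ and $J'$. Let $G,G'$ result from applying $P_1$ to their first $m$ components. The plan is to build a single sequence that has both $G$ and $G'$ as profiles.

For $D\ge1$, take independent tensors $W_i\in(\R^D)^{\otimes j_i}$, $i\in J$, with independent standard normal entries. Define random functions on $\R^D$ by
\[
Z_i(x)=\big\langle W_i,(x/|x|)^{\otimes j_i}\big\rangle,\qquad w_D(x)=G(Z(x)).
\]
Define $W',Z',w'_D$ in the same way from $J'$ and $G'$. At finitely many points, $Z$ has the law described in Lemma \ref{lem:sample}, with $R$ the matrix of cosines of the angles between the points.

By that lemma and the hypothesis, the moments $\E\prod_aG_{k_a}(Z_a)$ and $\E\prod_aG'_{k_a}(Z'_a)$ agree for rational $R$. They are continuous in $R$, by polynomial approximation in $L^q$, so they agree for all $R$. Hence $\langle w_D,e\rangle$ and $\langle w'_D,e\rangle$ have equal moments for every bounded function $e$. These variables have exponential tails, so $w_D$ and $w'_D$ have the same law in $L^2$. Sampling $W$ and $W'$ conditionally on this common random element gives a coupling with $w_D=w'_D$ almost surely.

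Put $\eta_{i,D}=\pi_{j_i}Z_i$. As $D\to\infty$, two facts hold in probability:
\begin{equation}\label{eq:field}
\|Z_i-\eta_{i,D}\|\to0,\qquad\int\Psi(Z(x))\,d\gamma(x)\to\E\Psi\quad\text{for }\Psi\in L^1(\R^J).
\end{equation}
For the first, let $C_t$ be the cosine between two $e^{-t}$-correlated points of $\R^D$. It tends to $e^{-t}$ in probability. With $j=j_i$,
\[
\E_W\|(P_1-e^{-j})Z_i\|^2=\E\big[C_2^j-2e^{-j}C_1^j+e^{-2j}\big]\to0,
\]
and $e^{-j}$ is an isolated eigenvalue of $P_1$. For the second, let $\Psi$ first be a bounded continuous cylinder function. The integral has mean $\E\Psi$, and its variance tends to zero because independent points are asymptotically orthogonal. The general case follows from $\E_W\int|\Psi(Z)|\,d\gamma=\|\Psi\|_1$.

Apply \eqref{eq:field} to the functions $z_i^2$, $\Phi$ and $|G-\Phi|^2$. Here $\Phi$ runs over a countable family of bounded Lipschitz cylinder functions that is dense in $L^2$ and determines convergence in law. Do the same for $Z'$. Choose one outcome of the coupling for each $D$ so that all these limits hold. Then $\eta$ and $\eta'$ are charts, and the sequence $w=w'$ has profile $G$ in $\eta$ and profile $G'$ in $\eta'$.

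By Lemma \ref{lem:exist}, enlarge $\eta$ so that $\eta'$ has a profile $z\mapsto cz$, with $c$ graded. Lemma \ref{lem:calculus} iii) and uniqueness give $G=G'\circ c$. The operator $P_1$ is injective and commutes with composition by $c$, so $F=F'\circ c$.

Let $V_1=\ell^2(J)$ and let $V_2$ be the closed span of the rows of $c$. The kernel of order $k$ in the ordinary Wiener expansion of $F$ lies in $V_1^{\otimes k}\cap V_2^{\otimes k}=(V_1\cap V_2)^{\otimes k}$. Both spaces split according to degree, and so does their intersection. Let $b$ be a graded matrix whose rows form a basis of $V_1\cap V_2$. Then $F=F_0\circ b$ for some $F_0$. The matrix $b$ is supported on $J$, and $b=b'c$ for a graded $b'$. Hence $F'=F_0\circ b'$. By Lemma \ref{lem:calculus} iii), applied to the two original charts, $(f,\rho)$ and $(f',\rho)$ both have profile $F_0$ in charts of the same type. QED.

\section{Equivalent Conditions for Testability}

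\subsection{Parameters}

\begin{theorem}\label{thm:parameter}
A parameter $p$ is estimable if and only if $p(f_n)-p(f'_n)\to0$ whenever $f\sim f'$. In that case nonadaptive queries suffice.
\end{theorem}

[$\Rightarrow$]\\
If $|p(f_n)-p(f'_n)|>2\varepsilon$ along a subsequence, an estimator of accuracy $\varepsilon$ distinguishes $f_n\circ O$ from $f'_n\circ O$ with advantage at least $1/3$. This contradicts Lemma \ref{lem:blind}.

\medskip
[$\Leftarrow$]\\
Enumerate the statistics and fix $\varepsilon$. There is $k$ such that $|p(f)-p(f')|\le\varepsilon$ for any two classifiers of the same dimension whose first $k$ statistics agree within $1/k$. Otherwise Lemma \ref{lem:inverse} would contradict the hypothesis. It is therefore enough to estimate these statistics within $1/(2k)$ and to output $p(f')$ for any $f'$ consistent with the estimates.

To estimate a statistic, draw the points $X_a$. A factor $\rho(X_a)$ is known. For a factor $P_1f_y(X_a)$, apply the noise of $P_{1-\delta}$ to $X_a$, query the resulting point, and record whether the answer is $y$. If the shell restriction is ignored, the product is unbiased, with variance bounded independently of $d$ and $\delta$. This fixes the total number $q$ of queries. Each query point is standard Gaussian, so all lie in the shell with probability at least $1-2q\delta^2$. Take $\delta$ small. QED.

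\begin{lemma}\label{lem:transfer}
Let $f\sim f'$ and let $g_n$ be classifiers on $\R^{d_n}$ with $k$ labels. Along a subsequence there are classifiers $g'_n$ such that $(f,g)\sim(f',g')$, where pairs are viewed as classifiers with $mk$ labels.
\end{lemma}

Let $F$ be the common profile of $f$ and $f'$ in the charts $\xi,\xi'$. Enlarge $\xi$ so that the products $f_yg_l$ have profiles $Q_{yl}$, and enlarge $\xi'$ by Lemma \ref{lem:extend}. Since $Q_{yl}\ge0$ and $\sum_lQ_{yl}=F_y$, one has $Q_{yl}=F_yK_{yl}$ for a function $K$ with values in the stochastic matrices. Approximate $K$ in $L^2$ by cylinder functions $K^s$ with such values. By Lemma \ref{lem:calculus} ii), if $s$ grows slowly, then $f'_yK^s_{yl}(\xi')$ has profile $Q_{yl}$.

Lyapunov's theorem, in the form of \cite{DWW}, replaces a measurable partition of unity by a partition into sets while preserving the integrals against finitely many finite atomless signed measures. Use it to divide each class $\{f'_n=y\}$ into $k$ sets whose indicators have the same Hermite coefficients up to degree $n$ as the functions $f'_{n,y}K^s_{yl}(\xi'_n)$. These sets define $g'_n$. QED.

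\begin{corollary}\label{cor:witness}
If $p(f,g)$ is an estimable parameter of pairs of classifiers, then $\sup_gp(f,g)$ and $\inf_gp(f,g)$ are estimable from queries to $f$ alone.
\end{corollary}

Given $f\sim f'$, take nearly optimal $g_n$ for $f_n$ and transfer them by Lemma \ref{lem:transfer}. Theorem \ref{thm:parameter} gives $p(f_n,g_n)-p(f'_n,g'_n)\to0$. This works within any subsequence, and with $f$ and $f'$ exchanged. So the criterion of that theorem holds for the optimum. QED.

\subsection{Properties}

Let $\mathrm{NS}_t(g)=1-\sum_y\langle g_y,P_tg_y\rangle$ be the probability that the noise of $P_t$ changes the label of a Gaussian point. A property $\cP$ is \emph{noise-stable} if $\sup_{g\in\cP}\mathrm{NS}_t(g)\to0$ as $t\to0$, the supremum covering all dimensions.

\begin{theorem}\label{thm:property}
For a property $\cP$, the following conditions are equivalent:
\begin{itemize}
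\item[i)] $\cP$ is testable;
\item[ii)] $\dist(\cdot,\cP)$ is estimable;
\item[iii)] if $g_n\in\cP$ and $g\sim g'$, then $\dist(g'_n,\cP)\to0$.
\end{itemize}
If $\cP$ is noise-stable, they are also equivalent to:
\begin{itemize}
\item[iv)] for every $\varepsilon>0$, $\dist(\cdot,\cP)$ can be estimated within $\varepsilon$ by a number of adaptive exact queries that does not depend on the dimension.
\end{itemize}
\end{theorem}

Condition ii) clearly implies i) and iv). Condition i) implies iii) by Lemma \ref{lem:blind}.

\medskip
[iii) $\Rightarrow$ ii)]\\
Let $f\sim f'$, and choose $g_n\in\cP$ with $\dist(f_n,g_n)\le\dist(f_n,\cP)+1/n$. Within any subsequence, Lemma \ref{lem:transfer} gives $(f,g)\sim(f',g')$. Similar sequences have the same limiting label frequencies, so $\dist(f'_n,g'_n)-\dist(f_n,g_n)\to0$. Also $g\sim g'$, so $\dist(g'_n,\cP)\to0$. Hence $\dist(f'_n,\cP)\le\dist(f_n,\cP)+o(1)$. Symmetry and Theorem \ref{thm:parameter} give ii).

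\medskip
[iv) $\Rightarrow$ iii)]\\
Suppose that $g_n\in\cP$, $g\sim g'$ and $\dist(g'_n,\cP)\ge5\varepsilon$. Since $\mathrm{NS}_t(g_n)=1-\|P_{t/2}g_n\|^2$, its limit depends only on the profile. Choose $\delta$ so that $\mathrm{NS}_\delta+2\delta^2<\varepsilon/20$ for both $g_n$ and $g'_n$ when $n$ is large.

Fix such an $n$ and let $h$ be $g_n\circ O$ or $g'_n\circ O$. Divide the shell into small cells. Define a random classifier $\tilde h$ by labeling each cell independently according to $P_\delta h$ at one of its points, and using the label $1$ outside the shell. For small cells, $\E\dist(h,\tilde h)\le\varepsilon/20$. Run the estimator of iv) on $\tilde h$, assuming as one may that it never repeats a query. With probability at least $2/3-1/20$, its output is at most $2\varepsilon$ in the first case and at least $3\varepsilon$ in the second.

Now let the cells shrink. For fixed random choices the estimator has finitely many possible query points, and eventually they lie in distinct cells. Its output law therefore converges to the one obtained by answering the queries in the shell with precision $\delta$ and the others with $1$. This limiting algorithm contradicts Lemma \ref{lem:blind}. QED.

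\section{Applications to Stability}

\subsection{The Largest Stable Domain}

\begin{lemma}\label{lem:gradient}
Let real sequences $\varphi,\varphi'$ have the same profile in charts of the same type. For every $t>0$ and every Lipschitz function $b$,
\[
\E b(|\nabla P_t\varphi_n|)-\E b(|\nabla P_t\varphi'_n|)\to0.
\]
\end{lemma}

Since $\|\nabla P_th_n\|^2=\sum_jje^{-2jt}\|\pi_jh_n\|^2$, one has $\limsup\|\nabla P_th_n\|\le C(t)\|h\|_*$. It therefore suffices to treat $\Phi(\xi)$ and $\Phi(\xi')$ for a polynomial $\Phi$. By Lemma \ref{lem:calculus} i),
\[
|\nabla P_t(\Phi(\xi_n))|^2=\sum_ij_i(\partial_iP_t\Phi)^2(\xi_n)+o(1)
\]
in $L^1$. The limit law of the right side does not depend on the chart. QED.

\begin{lemma}\label{lem:lipschitz}
Let $f\sim f'$, let $\varphi_n:\R^{d_n}\to[0,C]^k$ have $\lambda$-Lipschitz components with $\lambda>0$, and let $\ell$ be continuous on $[m]\times[0,C]^k$. Along a subsequence there are maps $\psi_n$ of the same kind with $\E\ell(f_n,\varphi_n)-\E\ell(f'_n,\psi_n)\to0$.
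\end{lemma}

Enlarge the two charts so that $\varphi$ has a profile $G$ in $\xi$. Since $\varphi$ is noise-stable, it is approximated in $L^2$ by cylinder functions of $\xi$ with values in $[0,C]^k$. Hence $\E\ell(f_n,\varphi_n)\to\sum_y\E F_y\ell(y,G)$. It suffices to construct $\psi$ with profile $G$ in $\xi'$, and one may assume $k=1$.

Slowly improving cylinder approximations give a sequence $\varphi'$ with values in $[0,C]$ and profile $G$ in $\xi'$. Fix $t>0$ and put $v_n=(|\nabla P_t\varphi'_n|-\lambda)_+$. These functions are uniformly bounded, and $\E v_n\to0$ by Lemma \ref{lem:gradient}. For $|h|\le C/\lambda$,
\[
|\nabla P_{2t}\varphi'_n(x+h)|\le e^{-t}\big(\lambda+P_tv_n(x+h)\big)\le e^{-t}\Big(\lambda+C'\sqrt{P_t(v_n^2)(x)}\Big).
\]
The last step is the Gaussian case of Wang's Harnack inequality \cite{BGL}. It follows from the Cauchy--Schwarz inequality for the ratio of two Gaussian densities, and $C'$ depends only on $t$ and $C/\lambda$.

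The right side is at most $\lambda$ on a set of points $x$ whose measure tends to one. On this set $P_{2t}\varphi'_n$ is $\lambda$-Lipschitz. For points within distance $C/\lambda$, integrate along the segment, and for the others use the range $[0,C]$. Extend this restriction to a $\lambda$-Lipschitz function $\R^{d_n}\to[0,C]$. The resulting sequence has profile $P_{2t}G$. Let $t\to0$ slowly. QED.

\begin{theorem}\label{thm:stability}
For every number of classes, the following parameters are estimable:
\begin{itemize}
\item[i)] $A_r(f)$, for any fixed $r>0$;
\item[ii)] $\inf_\varphi\E\ell(f,\varphi)$, where $\ell:[m]\times[0,C]^k\to[0,1]$ is a fixed continuous loss and $\varphi$ ranges over the maps into $[0,C]^k$ with $\lambda$-Lipschitz components.
\end{itemize}
\end{theorem}

Part ii) follows from Lemma \ref{lem:lipschitz} and Theorem \ref{thm:parameter}. For i), suppose that $f\sim f'$, with common profile $F$, and that $A_r(f_n)\ge A_r(f'_n)+\varepsilon$ for all $n$. Choose $t>0$ with $\sum_y\|F_y-P_tF_y\|<\varepsilon/2$. Put $\eta=r(1-e^{-t})$ and, for $v\in[0,2r]^m$,
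\[
\ell(y,v)=\Big(1-\eta^{-1}\max\big\{v_y,\ \max_{l\ne y}(2r-v_l)\big\}\Big)_+.
\]
Take sets $D_y$ within $1/n$ of optimal for $f_n$. Let $\varphi_{n,y}$ be the Euclidean distance to $D_y$, truncated at $2r$. The functions $w_{n,y}=\ell(y,\varphi_n)$ equal one on $D_y$ and are uniformly Lipschitz, hence noise-stable. By \eqref{eq:pair},
\[
\sum_y\langle f_{n,y},P_tw_{n,y}\rangle\ge\sum_y\langle f_{n,y},w_{n,y}\rangle-\frac\varepsilon2-o(1)\ge A_r(f_n)-\frac\varepsilon2-o(1).
\]
The left side is the Gaussian average over $z$ of $\E\ell(f_n,\varphi_n^z)$, where $\varphi_n^z(x)=\varphi_n(e^{-t}x+\sqrt{1-e^{-2t}}z)$. For each $n$, fix a $z$ that attains at least this average. The components of $\varphi_n^z$ are $e^{-t}$-Lipschitz, so Lemma \ref{lem:lipschitz} gives maps $\psi_n$ of the same kind for $f'_n$.

Let $D'_y=\{f'_n=y,\ \ell(y,\psi_n)>0\}$. If $x\in D'_y$ and $x'\in D'_l$ with $l\ne y$, then $\psi_{n,y}(x)<\eta$ and $\psi_{n,y}(x')>2r-\eta$. Thus $|x-x'|\ge e^t(2r-2\eta)=2r$. It follows that $A_r(f'_n)\ge\E\ell(f'_n,\psi_n)\ge A_r(f_n)-\varepsilon/2-o(1)$, a contradiction. QED.\\

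After rounding its values to finitely many labels, part ii) also estimates the $L^1$ distance from a bounded real function to the $\lambda$-Lipschitz functions.

\subsection{Surface Area}

A classifier with two classes is identified here with a set $E$ and with its indicator $g$. Its surface area $\Per(E)$ is the integral of the Gaussian density over the reduced boundary of $E$. It is infinite if $E$ does not have locally finite perimeter.

\begin{theorem}\label{thm:area}
For every $S>0$, the distance to the sets with $\Per(E)\le S$ is estimable.
\end{theorem}

Three standard estimates are needed; see \cite{BGL}. Let $\sigma=\sqrt{1-e^{-2t}}$, $u=P_tg$ and $k_t(x)=\sigma^{-1}\Per\{z:e^{-t}x+\sigma z\in E\}$. Fubini's theorem gives $\E k_t=\Per(E)$, and
\begin{equation}\label{eq:area}
|\nabla u|\le e^{-t}k_t,\quad\min(u,1-u)\le2\sqrt t\,k_t,\quad\|u-g\|_1\le3\sqrt t\,\Per(E).
\end{equation}
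The first comes from the divergence theorem. The second is the isoperimetric bound $\Per(A)\ge\sqrt{2/\pi}\min(\gamma(A),1-\gamma(A))$. The third follows from the second, since $\|u-g\|_1=2\E[P_{t/2}g\,(1-P_{t/2}g)]$.

Let $\Per(g_n)\le S$ and $g\sim g'$. By \eqref{eq:area} and Lemmas \ref{lem:sample} and \ref{lem:gradient},
\[
\E|\nabla P_tg'_n|\le S+o(1),\qquad\|P_tg'_n-g'_n\|_1\le3S\sqrt t+o(1).
\]
As in \cite{Neeman}, apply the coarea formula. Some level $\theta\in[t^{1/4},1-t^{1/4}]$ gives a set $\{P_tg'_n>\theta\}$ of area at most $S/(1-2t^{1/4})+o(1)$. Its distance to $g'_n$ is at most $3St^{1/4}+o(1)$. So $g'_n$ is within $o(1)$ of sets of area at most $S+o(1)$.

To obtain condition iii) of Theorem \ref{thm:property}, the excess area must be removed. It is enough to prove the following for all small $t$, uniformly in the dimension: if $\Per(g)\le(1+t/2)S$, then $g$ is within $O(St^{1/4})$ of a set of area at most $S$.

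Put $u=P_tg$. Let $\theta_0$ be the largest of the numbers $2^{-i}t^{1/4}$, $i\ge0$, such that
\[
\theta_0\le t/8\qquad\text{or}\qquad\gamma\{\theta_0/2<u\le\theta_0\}\ge8S\sqrt t.
\]
In the second case, \eqref{eq:area} gives $\E[k_t1_{\{u\le\theta_0\}}]\ge2S\theta_0$. In both cases, therefore,
\[
e^{-t}\E[k_t1_{\{u\le\theta_0\}}]\ge S(\theta_0-t/8).
\]
By maximality, $\gamma\{\theta_0<u\le t^{1/4}\}=O(S\sqrt t\log(1/t))$. Define $\theta_1$ in the same way from $1-u$. The coarea formula gives, for small $t$,
\[
\int_{\theta_0}^{1-\theta_1}\Per\{u>\theta\}\,d\theta\le e^{-t}(1+\tfrac t2)S-S(\theta_0+\theta_1-\tfrac t4)\le S(1-\theta_0-\theta_1).
\]
So some level in $(\theta_0,1-\theta_1)$ gives a set of area at most $S$. It differs from $g$ only where $\theta_0<u<1-\theta_1$ or $|u-g|\ge1/2$. By the choice of $\theta_0,\theta_1$ and Markov's inequality for $|u-g|$, these points have measure $O(St^{1/4})$. QED.

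\subsection{Polynomial Classifiers}

\begin{theorem}\label{thm:polynomial}
Fix a degree $k\ge1$ and a map $h:\{-1,1\}^l\to[m]$. The distance to the classifiers $h(\operatorname{sign}p_1,\dots,\operatorname{sign}p_l)$, where the $p_i$ are polynomials of degree at most $k$, is estimable. In particular, polynomial threshold functions of degree $k$ are testable.
\end{theorem}

Let $g_n=h(\operatorname{sign}p_n)$ and $g\sim g'$, with common profile $G$. With the convention $\operatorname{sign}0=1$, one may assume $\|p_{n,i}\|=1$. Within any subsequence, enlarge the charts so that $p$ has a profile $Q$ in $\xi$. By Lemma \ref{lem:calculus}, only weights $|\alpha|\le k$ occur in $Q$. Let $\Phi$ be a finite truncation of its Hermite expansion with $\|Q-\Phi\|<\varepsilon<1$. Then $\limsup\|p_n-\Phi(\xi_n)\|\le\varepsilon$.

The inequality of Carbery and Wright \cite{CW} states that $\gamma\{|p_{n,i}|\le s\}\le Cks^{1/k}$, with $C$ absolute. Taking $s=\sqrt\varepsilon$ gives
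\[
\limsup_n\dist\big(g_n,h(\operatorname{sign}\Phi(\xi_n))\big)\le l\big(Ck\varepsilon^{1/(2k)}+\varepsilon\big).
\]
The components of $\Phi$ are nonzero polynomials, so $h(\operatorname{sign}\Phi)$ is a cylinder function. By Lemma \ref{lem:calculus} ii), this distance has a limit determined by $G$ and $\Phi$. The same bound thus holds for $g'_n$ and $\xi'_n$. The polynomials $\Phi(\xi'_n)$ have degree at most $k$, so condition iii) of Theorem \ref{thm:property} holds. QED.\\

The criterion also yields impossibility results.

\begin{example}
On $\R^{n^2}$, let $\xi_n=(x_1^2+\dots+x_n^2-n)/\sqrt{2n}$. Both $(\xi,\rho)$ and $(-\xi,\rho)$ are charts. So the convex set $\{\xi_n\le0\}$, whose area tends to $1/\sqrt\pi$, is similar to its complement. The complement stays far from convex sets. To see this, take Gaussian points with correlation $1-2/\sqrt n$ in the first $n$ coordinates and equal in the others. Their values of $\xi_n$ agree up to $o(1)$, while the value at their midpoint is smaller by $1/\sqrt2+o(1)$. With probability bounded below, both points are thus in the complement and the midpoint is not. The law of the midpoint has a density bounded in $L^2(\gamma)$, so changing a set of vanishing measure cannot remove these violations. By \eqref{eq:area}, the convex sets of area at most one form a noise-stable property. Theorem \ref{thm:property} shows that the distance to it cannot be estimated with boundedly many queries, even exact ones.
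\end{example}

\section{Discussion}

The results concern the number of queries. That number comes from compactness, so no rate is obtained, and the rule that converts statistics into an estimate may depend on the dimension. For the special cases they treat, the tests of \cite{MORS,DMNtest,KNOW,Neeman} have explicit bounds and remain preferable. In return, one list of statistics serves every estimable parameter, and nothing is assumed about the classifier under test.

Finite precision matters only outside the noise-stable setting of Theorem \ref{thm:property} iv). For instance, exact queries estimate the distance to the even classifiers by comparing $f(x)$ with $f(-x)$, while noisy queries cannot see this symmetry in a rapidly oscillating function. The Gaussian measure is used in an essential way. The results apply to the latent space of a generative model with Gaussian inputs, but their extension to other distributions is open.

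\section{Conclusions}

This work has identified what finitely many noisy evaluations reveal about a classifier on a Gaussian domain of arbitrary dimension: its profile, taken jointly with the radial coordinate (Lemmas \ref{lem:blind} and \ref{lem:inverse}). This characterizes the estimable parameters and the testable properties, and shows that testing a property is equivalent to estimating the distance to it (Theorems \ref{thm:parameter} and \ref{thm:property}). The question of finite tests for stability raised in \cite{Pedroza} receives a dimension-free answer, both at a fixed radius and for surface area (Theorems \ref{thm:stability} and \ref{thm:area}). Explicit query bounds are the main remaining problem.

\end{document}
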